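\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\dt}{{\Delta t}}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\Nu}{\boldsymbol\nu}
\newcommand{\Vc}{\overline V}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathbb I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}

\begin{document}

\title[Point smoothers for Stokes HDG]{Homogeneous multigrid with point smoothers for Stokes HDG: the sharp dependence on the time step and its removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many pointwise smoothing steps a homogeneous V-cycle needs for the augmented Lagrangian system of three hybrid Stokes discretizations, in terms of the time step $\dt$. We consider a fixed degree $k\ge1$ and uniformly refined simplicial meshes of a Lipschitz polytope in dimension $d=2,3$. No elliptic regularity is assumed. For every stable injection that reproduces conforming linear functions, $O(1+\dt)$ standard or $O(\sqrt{1+\dt})$ Chebyshev steps give uniform convergence. The previous analysis needed order $(1+\dt)^4$ and full regularity. The new orders are necessary for Richardson-like smoothers with any injection, and, if $d=2$, for Jacobi smoothers with the interpolating injection. Nevertheless, the dependence on $\dt$ can be removed without patch smoothers. For $k\ge d-1$ we construct a local injection for which the V-cycle with one point Jacobi step in a normal--tangential basis contracts uniformly in the level and in $\dt$, provided that this step and the coarsest solve are damped by a sufficiently small fixed factor.
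\\[1ex] \noindent\textsc{Keywords.} Augmented Lagrangian approach, hybrid discontinuous Galerkin, multigrid method, point smoother, Stokes equation.
\end{abstract}

\maketitle

\section{Introduction}

Hybrid discontinuous Galerkin (HDG) methods reduce a Stokes problem to a small set of globally coupled unknowns \cite{NPC,CGNPS}. With the augmented Lagrangian approach of \cite{NPC}, only the trace of the velocity remains, and each step of a pseudo-time iteration requires one symmetric positive definite solve. A large time step $\dt$ accelerates this outer iteration, but it makes the inner system nearly singular.

Lu, Wang, Kanschat, and Rupp \cite{LWKR} proposed to solve the inner system by a homogeneous V-cycle. It uses the same HDG scheme on all levels, point smoothers, and the injection operators of \cite{LRK}. They showed that the single face hybridizable (SFH), hybrid Raviart--Thomas (RT-H), and hybrid Brezzi--Douglas--Marini (BDM-H) methods share one condensed matrix. Using \cite{DGTZ}, they proved convergence under full elliptic regularity if the number $m$ of smoothing steps is large. Their threshold is at least of order $(1+\dt)^4$ \cite[Thm.~7.1, Sect.~8.2]{LWKR}, and they suggest that the estimates are sharp. The lack of robustness is also pointed out in \cite{FKhp}.

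The established remedy goes back to Sch\"oberl \cite{Sch}, see also \cite{LWXZ}. It combines a prolongation that preserves discretely divergence-free functions with a smoother that solves on patches containing such functions. Methods of this kind are developed in \cite{KM,FMSW} and, for HDG, in \cite{FK,FKhp}. An alternative is to relax in an additional space of potentials \cite{Hip}. V-cycle results without full regularity include \cite{Bre04} for nonconforming methods with many smoothing steps and \cite{Chen} for nested divergence-free spaces in two dimensions. That non-inherited V-cycles can really require a large number of smoothing steps is shown for a different class of problems in \cite{Wong}.

In this paper, we ask what point smoothers can achieve. For a fixed degree $k\ge1$, uniform refinement, and Dirichlet conditions on a Lipschitz polytope, we prove the following.
\begin{enumerate}
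\item For every injection satisfying the two assumptions of \cite{LWKR}, the V-cycle converges uniformly if $m\ge C(1+\dt)$, or if $m\ge C\sqrt{1+\dt}$ with Chebyshev smoothing. No regularity is assumed (Theorem~\ref{TH:upper}).
\item These orders are necessary for Richardson-like smoothers, whatever the injection. In two dimensions they are also necessary for Jacobi smoothers with the injection used in \cite{LWKR}. With face-block Jacobi and $m\le c\dt$, that V-cycle diverges on all fine levels (Theorem~\ref{TH:lower}).
\item For $k\ge d-1$, there is a local injection for which \emph{one} damped point Jacobi step, together with a damped coarsest solve, gives a rate independent of the level and of $\dt$. The basis has to separate the mean normal component on each face from the other unknowns (Theorem~\ref{TH:robust}).
\end{enumerate}
The third result may be unexpected, since a divergence-free circulation around a vertex or an edge is invisible to a point smoother. However, the skeleton space has spare unknowns. The higher normal moments on a coarse face carry no flux, and for $k\ge d-1$ there are enough of them to represent all circulations that one refinement creates around this face. Our injection turns these moments into circulations, so the point smoother of one level does the work of a patch smoother on the next. We have not found this mechanism in the literature.

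The paper is organized as follows. Section~\ref{SEC:method} describes the discretization. Sections~\ref{SEC:local} and \ref{SEC:aux} provide estimates for the local solvers and for an auxiliary problem that are uniform in $\dt$. Section~\ref{SEC:inj} constructs the injection. The main results are stated in Section~\ref{SEC:main} and proved in Section~\ref{SEC:analysis}. We close with a comparison with published experiments and some conclusions.

\section{Description of the method}\label{SEC:method}

\subsection{Augmented Lagrangian approach}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope. The Stokes problem reads
\[
L-\nabla u=0,\qquad-\Div L+\nabla p=f,\qquad\Div u=0\quad\text{in }\Omega,
\]
with $u=0$ on $\partial\Omega$. The augmented Lagrangian approach replaces the constraint by $\partial_tp+\Div u=0$ and applies the backward Euler method with step $\dt>0$. Every step is then governed by the operator $-\Delta-\dt\,\nabla\Div{}$. We abbreviate
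\[
\Gamma=1+\dt,\qquad\|v\|_{\mathcal A}^2=\|\nabla v\|^2+\dt\|\Div v\|^2,
\]
where $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$.

\subsection{Preliminaries and notation}
Let $\mesh_0$ be a conforming simplicial mesh with at least two elements and mesh size $h_0$. The mesh $\mesh_\ell$ arises from $\mesh_{\ell-1}$ by red refinement of each element into $2^d$ children, following Freudenthal's rule if $d=3$ \cite{Bey}. Set $h_\ell=2^{-\ell}h_0$. Up to scaling and translation, only finitely many elements and pairs of neighbors occur. We denote the skeleton by $\Sigma_\ell$ and call a face of $\mesh_\ell$ \emph{new} if it is not contained in $\Sigma_{\ell-1}$. For an interior face $F$, let $\omega_F$ be the union of the two adjacent elements.

Fix $k\ge1$. Constants, including those hidden in $\lesssim$ and $\cong$, may depend on $\Omega$, $\mesh_0$, $k$, and the constants in the assumptions on injections and smoothers. They never depend on levels, on $\dt$, or on the number of smoothing steps.

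The space $M_\ell$ consists of the vector fields on $\Sigma_\ell$ that are polynomials of degree at most $k$ on each face and vanish on $\partial\Omega$. We write
\[
\lla\lambda,\mu\rra_\ell=\sum_{T\in\mesh_\ell}\int_{\partial T}\lambda\cdot\mu,\qquad
\langle\lambda,\mu\rangle_\ell=\sum_{T\in\mesh_\ell}\frac{|T|}{|\partial T|}\int_{\partial T}\lambda\cdot\mu .
\]
The second product defines the norm $\|\cdot\|_\ell$ and adjoints, which are marked by $\dagger$. With the mean $m_T\mu$ of $\mu$ over $\partial T$, let
\[
|\mu|_{1,\ell}^2=\sum_{T\in\mesh_\ell}h_\ell^{-1}\|\mu-m_T\mu\|_{L^2(\partial T)}^2\lesssim h_\ell^{-2}\|\mu\|_\ell^2 .
\]
Let $\Vc_\ell\subset H_0^1(\Omega)^d$ be the continuous, piecewise linear fields and $\gamma_\ell$ the trace on $\Sigma_\ell$, so that $\|\gamma_\ell w\|_\ell\cong\|w\|$ on $\Vc_\ell$. We denote by $Z_\ell$ the Scott--Zhang operator onto $\Vc_\ell$ \cite{SZ}, by $\Pi_\ell$ the $L^2$ projection onto piecewise constants, and by $\Pi^\partial_\ell$ the facewise $L^2$ projection onto $M_\ell$.

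The space $M_\ell$ is the orthogonal sum of three subspaces: the tangential fields, the space $X_\ell$ of facewise constant normal fields, and the space $N_\ell$ of normal fields with mean zero on each face. Let $\Phi_\ell$ and $\Psi_\ell$ be the projections onto $X_\ell$ and $N_\ell$. An element of $X_\ell$ is determined by its fluxes through the faces. The discrete divergence is
\[
(D_\ell\mu)|_T=\frac1{|T|}\int_{\partial T}\mu\cdot\Nu ,
\]
where $\Nu$ is the outer normal. Note that $D_\ell=D_\ell\Phi_\ell$. We also apply $\Phi_\ell$ and $D_\ell$ to fields in $H^1_0(\Omega)^d$ and to fields on finer skeletons.

\subsection{Local solvers}
For $\lambda\in M_\ell$, the BDM-H local solver determines $(L\lambda,u\lambda,p\lambda)\in\mathcal P_k(T)^{d\times d}\times\mathcal P_{k-1}(T)^d\times\mathcal P_k(T)$ on each $T\in\mesh_\ell$ by
\begin{subequations}\label{EQ:local}\begin{align}
(L\lambda,G)_T+(u\lambda,\Div G)_T&=\textstyle\int_{\partial T}\lambda\cdot G\Nu,\label{EQ:local_a}\\
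(-\Div L\lambda+\nabla p\lambda,v)_T&=0,\label{EQ:local_b}\\
\tfrac1\dt(p\lambda,q)_T-(u\lambda,\nabla q)_T&=-\textstyle\int_{\partial T}(\lambda\cdot\Nu)q\label{EQ:local_c}
\end{align}\end{subequations}
for all $(G,v,q)$ in the same space. Each time step requires the inversion of $A_\ell\colon M_\ell\to M_\ell$, where
\[
\langle A_\ell\lambda,\mu\rangle_\ell=a_\ell(\lambda,\mu)=(L\lambda,L\mu)+\tfrac1\dt(p\lambda,p\mu).
\]
The SFH and RT-H methods lead to the same form by \cite[Thm.~3.3]{LWKR}, whose proof applies in both dimensions. Hence all our results hold for the three methods.

\section{Properties of the local solvers}\label{SEC:local}

We use the pseudostress, as in \cite{CTVW}. With the identity matrix $\Id$, let
\[
\cC\tau=\dev\tau+\frac{\tr\tau}{d(1+d\dt)}\,\Id,\qquad\sigma(v)=\cC^{-1}\nabla v=\nabla v+\dt(\Div v)\Id .
\]
Then $0<\cC\le1$ and $(\cC\sigma(v),\sigma(v))=\|v\|_{\mathcal A}^2$. Let $\mathcal D_\ell$ be the space of piecewise $\mathcal P_k$ matrix fields that are divergence-free in each element, and set $\sigma_\ell\lambda=L\lambda-(p\lambda)\Id$.

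\begin{lemma}\label{LEM:stress}
We have $\sigma_\ell\lambda\in\mathcal D_\ell$, $a_\ell(\lambda,\mu)=(\cC\sigma_\ell\lambda,\sigma_\ell\mu)$, and
\begin{equation}\label{EQ:stress}
(\cC\sigma_\ell\lambda,\tau)=\lla\lambda,\tau\Nu\rra_\ell\qquad\forall\tau\in\mathcal D_\ell .
\end{equation}
For $v\in H_0^1(\Omega)^d$, the field $\sigma_\ell\Pi_\ell^\partial v$ is the $\cC$-orthogonal projection of $\sigma(v)$ onto $\mathcal D_\ell$. In particular, $\|\Pi^\partial_\ell v\|_{a_\ell}\le\|v\|_{\mathcal A}$.
\end{lemma}
\begin{proof}
Equation \eqref{EQ:local_b} says that $\sigma_\ell\lambda\in\mathcal D_\ell$. Adding \eqref{EQ:local_a} with $G=q\Id$ to \eqref{EQ:local_c} gives $p\lambda=-\dt\tr L\lambda$, that is, $L\lambda=\cC\sigma_\ell\lambda$. This yields the formula for $a_\ell$, and \eqref{EQ:local_a} with $G=\tau$ yields \eqref{EQ:stress}. Finally, $\lla\Pi^\partial_\ell v,\tau\Nu\rra_\ell=(\nabla v,\tau)=(\cC\sigma(v),\tau)$ for $\tau\in\mathcal D_\ell$.
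\end{proof}

\begin{lemma}\label{LEM:split}
We have $a_\ell(\lambda,\mu)=\tilde a_\ell(\lambda,\mu)+\dt(D_\ell\lambda,D_\ell\mu)$, where
\[
\tilde a_\ell(\mu,\mu)\cong|\mu|_{1,\ell}^2,\qquad
\tilde a_\ell(\gamma_\ell w,\mu)=\lla\mu,(\nabla w)\Nu\rra_\ell\quad\forall w\in\Vc_\ell .
\]
\end{lemma}
\begin{proof}
By \eqref{EQ:stress}, the contribution of $T$ to $a_\ell(\mu,\mu)$ is the supremum of $(\int_{\partial T}\mu\cdot\tau\Nu)^2/(\cC\tau,\tau)_T$ over $\tau\in\mathcal D_\ell|_T$. Split this space into the multiples of $\Id$ and the fields with $\int_T\tr\tau=0$. The splitting is orthogonal both with and without the weight $\cC$. The first part contributes $(\frac1d+\dt)\|D_\ell\mu\|_{L^2(T)}^2$. On the second part, $\nabla\tr\tau=-d\,\Div\dev\tau$, so the Poincar\'e and inverse inequalities give $(\cC\tau,\tau)_T\cong\|\tau\|^2_{L^2(T)}$.

Thus the contribution of $T$ to $\tilde a_\ell(\mu,\mu)$ is equivalent to the supremum with $\cC$ replaced by the identity. The normal traces of $\mathcal D_\ell|_T$ are exactly the facewise $\mathcal P_k$ fields with mean zero on $\partial T$, as the BDM degrees of freedom show. Scaling gives the equivalence. The last identity follows from \eqref{EQ:stress}, because $\sigma_\ell\gamma_\ell w=\sigma(w)$.
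\end{proof}

\begin{lemma}\label{LEM:avg}
For every $\mu\in M_\ell$ there is $w\in\Vc_\ell$ with
\[
h_\ell^{-1}\|\mu-\gamma_\ell w\|_\ell+\|\nabla w\|\lesssim|\mu|_{1,\ell}\lesssim\|\mu\|_{a_\ell}.
\]
\end{lemma}
\begin{proof}
At an interior vertex, let $w$ be the average of $m_T\mu$ over the adjacent elements. On a face $F=T\cap T'$, write $m_T\mu-m_{T'}\mu=(\mu-m_{T'}\mu)-(\mu-m_T\mu)$. On a boundary face, write $m_T\mu=-(\mu-m_T\mu)$. Chains of neighbors within the vertex patches then bound $\sum_Th_\ell^{-2}\|w-m_T\mu\|^2_{L^2(T)}$ by $C|\mu|_{1,\ell}^2$. Inverse inequalities finish the proof.
\end{proof}

\section{Error estimates for the auxiliary problem}\label{SEC:aux}

For $g\in L^2(\Omega)^d$, let $u\in H_0^1(\Omega)^d$ and $\sigma=\sigma(u)$ solve $-\Div\sigma=g$. We define
\begin{gather*}
\|g\|_*=\sup_{v}\frac{(g,v)}{\|v\|_{\mathcal A}}=\|u\|_{\mathcal A},\\
\varepsilon_\ell(g)=\|\sigma-\Pi_\ell\sigma\|+\|\nabla(u-Z_\ell u)\|+h_\ell^{-1}\|u-Z_\ell u\| .
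\end{gather*}
The seminorm $\varepsilon_\ell$ does not contain the term $\sqrt\dt\,\|\Div(u-Z_\ell u)\|$, which would cost a further power of $\dt$. The next proof avoids this term by an argument in the spirit of \cite{Gudi}.

\begin{lemma}\label{LEM:approx}
Let $\lambda\in M_\ell$ and $\rho=A_\ell\lambda$ satisfy $\langle\rho,\gamma_\ell w\rangle_\ell=(g,w)$ for all $w\in\Vc_\ell$. Then
\[
\big|\|\lambda\|_{a_\ell}^2-\|g\|_*^2\big|\lesssim\eta^2,\qquad\eta=\varepsilon_\ell(g)+h_\ell\|g\|+h_\ell\|\rho\|_\ell .
\]
\end{lemma}
\begin{proof}
Let $\hat\lambda=\Pi^\partial_\ell u$. Since $\|g\|_*^2=(g,u)$, we have
\[
\|\lambda\|_{a_\ell}^2-\|g\|_*^2=2\big(\langle\rho,\hat\lambda\rangle_\ell-(g,u)\big)+\big(\|u\|_{\mathcal A}^2-\|\hat\lambda\|_{a_\ell}^2\big)+\|\lambda-\hat\lambda\|_{a_\ell}^2 .
\]
The first bracket equals $\langle\rho,\Pi^\partial_\ell(u-Z_\ell u)\rangle_\ell-(g,u-Z_\ell u)$, which is $O(\eta^2)$ by the trace inequality. By Lemma~\ref{LEM:stress} and $\Pi_\ell\sigma\in\mathcal D_\ell$, the second bracket lies between $0$ and $\|\sigma-\Pi_\ell\sigma\|^2$.

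For the third term, take $\mu\in M_\ell$ and $w$ from Lemma~\ref{LEM:avg}. We have $\lla\gamma_\ell w,(\Pi_\ell\sigma)\Nu\rra_\ell=(\nabla w,\sigma)=(g,w)$. Hence Lemma~\ref{LEM:stress} gives
\[
a_\ell(\lambda-\hat\lambda,\mu)=\langle\rho,\mu-\gamma_\ell w\rangle_\ell-(\cC(\sigma-\Pi_\ell\sigma),\sigma_\ell\mu)-\lla\mu-\gamma_\ell w,(\Pi_\ell\sigma)\Nu\rra_\ell .
\]
The last term involves only the jumps of $(\Pi_\ell\sigma)\Nu$ across interior faces. Testing $-\Div\sigma=g$ with a face bubble times this jump shows that
\[
h_\ell^{1/2}\|[(\Pi_\ell\sigma)\Nu]\|_{L^2(F)}\lesssim\|\sigma-\Pi_\ell\sigma\|_{L^2(\omega_F)}+h_\ell\|g\|_{L^2(\omega_F)}.
\]
Therefore $|a_\ell(\lambda-\hat\lambda,\mu)|\lesssim\eta\|\mu\|_{a_\ell}$, and we choose $\mu=\lambda-\hat\lambda$.
\end{proof}

\begin{lemma}\label{LEM:reg}
There is $\alpha\in(0,1]$, depending only on $\Omega$, such that
\[
\varepsilon_\ell(g)\lesssim(h_\ell/H)^\alpha\,(\|g\|_*+H\|g\|)\qquad\text{for all }H\ge h_\ell/2 .
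\]
If $\|u\|_{H^2}\lesssim\|g\|$ holds uniformly in $\dt$, one can take $\alpha=1$.
\end{lemma}
\begin{proof}
Let $\vartheta=\dt/\Gamma$ and $q=-\Gamma\,\Div u$, so that $\sigma=\nabla u-\vartheta q\Id$ and $\vartheta\nabla q=g+\Delta u$. Under the $H^2$ assumption this gives $\|\nabla\sigma\|\lesssim\|g\|$, and hence $\varepsilon_\ell(g)\lesssim h_\ell\|g\|$. We turn to the general case.

\emph{Step 1: a uniform shift.} For $\vartheta\in[0,1]$ and $|s|\le\frac14$, consider
\begin{gather*}
\mathcal S_\vartheta\colon H_0^{1+s}(\Omega)^d\times H^s_\circ(\Omega)\to H^{s-1}(\Omega)^d\times H^s_\circ(\Omega),\\
\mathcal S_\vartheta(v,r)=(-\Delta v+\vartheta\nabla r,\ \Div v+(1-\vartheta)r),
\end{gather*}
where $\circ$ indicates mean zero. These spaces form complex interpolation scales \cite[Ch.~3, App.~B]{McL}, and $\mathcal S_\vartheta$ is bounded uniformly in $\vartheta$. For $s=0$ it is invertible: eliminate $r$ if $\vartheta<1$, and use the well-posedness of the Stokes problem if $\vartheta=1$. The inverses are uniformly bounded because $[0,1]$ is compact.

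We apply \v Sne\u\i berg's theorem in the quantitative form of \cite[App.~A]{ABES}. It states that an operator which is bounded between two complex interpolation scales, and invertible at an interior point, is invertible in a neighborhood of that point. The neighborhood and the bound for the inverse depend only on the point and on the given bounds. Hence $\mathcal S_\vartheta^{-1}$ is bounded uniformly in $\vartheta$ for some $s=\alpha\in(0,\frac14)$.

\emph{Step 2: the smooth part of the pressure.} Set $K=\|g\|_*+H\|g\|$. We claim that there is $\psi\in H^1(\Omega)$ of mean zero with
\begin{equation}\label{EQ:psi}
\|q-\psi\|+H\|\nabla\psi\|\lesssim K .
\end{equation}
If $\dt\le1$, then $\|q\|\lesssim\|\nabla u\|\le K$. If $H\ge h_0$, then $\|q\|\lesssim\|g\|\lesssim K$ by Step~1 with $s=0$. In these cases take $\psi=0$.

Otherwise $\vartheta\ge\frac12$, and we choose $j$ with $h_j\le H<2h_j$. On each patch $\omega_F$ of $\mesh_j$, Ne\v cas' inequality and $\vartheta\nabla q=g+\Delta u$ give
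\[
\inf_{c\in\mathbb R}\|q-c\|_{L^2(\omega_F)}\lesssim\|\nabla u\|_{L^2(\omega_F)}+H\|g\|_{L^2(\omega_F)}.
\]
This controls $q-\Pi_jq$ and the jumps of $\Pi_jq$. Thus the continuous, piecewise linear function obtained by averaging $\Pi_jq$ at all vertices satisfies \eqref{EQ:psi}. We subtract its mean to obtain $\psi$.

\emph{Step 3: interpolation.} We have $\mathcal S_\vartheta(u,q-\psi)=(f_1,f_2)$ with $f_1=g-\vartheta\nabla\psi$ and $f_2=-(1-\vartheta)\psi$. This equation and \eqref{EQ:psi} give
\[
\|f_1\|_{H^{-1}}+\|f_2\|\lesssim K,\qquad\|f_1\|+\|f_2\|_{H^1}\lesssim K/H .
\]
By interpolation and Step~1, $\|u\|_{H^{1+\alpha}}+\|q-\psi\|_{H^\alpha}\lesssim H^{-\alpha}K$. Since $\sigma=\nabla u-\vartheta(q-\psi)\Id-\vartheta\psi\Id$, standard approximation yields $\varepsilon_\ell(g)\lesssim((h_\ell/H)^\alpha+h_\ell/H)K$.
\end{proof}

\section{Injection operators}\label{SEC:inj}

The assumptions of \cite{LRK,LWKR} on a linear injection $I_\ell\colon M_{\ell-1}\to M_\ell$ are
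\begin{align}
\|I_\ell\mu\|_\ell&\lesssim\|\mu\|_{\ell-1}&&\forall\mu\in M_{\ell-1},\tag{IA1}\label{EQ:ia1}\\
I_\ell\gamma_{\ell-1}w&=\gamma_\ell w&&\forall w\in\Vc_{\ell-1}.\tag{IA2}\label{EQ:ia2}
\end{align}
For $d=2$, the \emph{interpolating injection} $I^1_\ell$ keeps $\mu$ on $\Sigma_{\ell-1}$. On a new edge, it interpolates linearly between the values of $\mu$ at the two coarse edge midpoints that the edge connects, cf.\ \cite[Sect.~6]{LWKR}. It satisfies both assumptions.

In the rest of this section we assume $k\ge d-1$ and construct another injection from three ingredients. An operator is called \emph{local} if it enlarges supports by $O(h_\ell)$.

\subsection{The conforming part}
Define $\Theta_\ell\colon M_\ell\to\Vc_\ell$ as follows. At an interior vertex $x$, the vector $(\Theta_\ell\mu)(x)$ is the least squares fit to the tangential components of $\mu|_F(x)$ on the faces $F\ni x$. The fit is uniformly well posed, since two faces of a simplex are never parallel. Thus
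\begin{equation}\label{EQ:theta}
\|\Theta_\ell\mu\|\lesssim\|\mu\|_\ell,\qquad\Theta_\ell\gamma_\ell w=w\ \text{ on }\Vc_\ell,\qquad\Theta_\ell=0\ \text{ on }X_\ell\oplus N_\ell .
\end{equation}

\subsection{Circulations}

\begin{lemma}\label{LEM:loops}
There are uniformly bounded local maps $\Lambda_\ell\colon N_\ell\to X_{\ell+1}$ with $D_{\ell+1}\Lambda_\ell=0$ and $\Phi_\ell\Lambda_\ell=0$ such that every $e\in X_{\ell+1}$ with $\Phi_\ell e=0$ can be written as
\[
e=\Lambda_\ell y+e',\qquad\|y\|_\ell\lesssim\|e\|_{\ell+1},\qquad\|e'\|_{\ell+1}\lesssim h_\ell\|D_{\ell+1}e\| .
\]
\end{lemma}
\begin{proof}
For an interior face $F$ of $\mesh_\ell$, let $O_F$ be the space of all $z\in X_{\ell+1}$ with $D_{\ell+1}z=0$ that are supported on the fine faces inside $\omega_F$. Such fields have zero total flux through $F$. If $d=2$, there are $8$ fine faces and $8$ fine elements inside $\omega_F$. If $d=3$, there are $20$ and $16$. The divergence conditions have exactly one dependency, so $\dim O_F=1$ or $5$, respectively. This equals $\dim\mathcal P_{d-1}(F)-1\le\dim N_\ell|_F$. Let $\Lambda_\ell$ act on $N_\ell|_F$ as a partial isometry onto $O_F$.

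The children of $T\in\mesh_\ell$ are connected through new faces. Hence any function $r$ that is constant on each child and has mean zero on $T$ is the divergence of a field on these faces, with norm $\lesssim h_\ell\|r\|$. Applying this to $D_{\ell+1}e$ gives $e'$. Applying it to the divergence of $e|_F$ extends $e|_F$ to some $o_F\in O_F$. The remainder $e-e'-\sum_Fo_F$ is divergence-free and supported on new faces, so its part in $T$ belongs to $O_F$ for any interior face $F$ of $T$. We have thus written $e-e'$ as a stable sum of elements of the spaces $O_F$, which gives $y$.
\end{proof}

\subsection{Absorption of fluxes}
Products of many injections must remain bounded, which is a known difficulty for nonconforming methods \cite{Osw}. We achieve this by moving fluxes into the conforming part.

\begin{lemma}\label{LEM:WY}
There are uniformly bounded local maps $W_\ell\colon X_\ell\to\Vc_{\ell+1}$ and $Y_\ell\colon X_\ell\to X_{\ell+1}$ such that, for $z\in X_\ell$ and $j>\ell$,
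\begin{gather}
\Phi_\ell(\gamma_{\ell+1}W_\ell z+Y_\ell z)=z,\qquad D_{\ell+1}(\gamma_{\ell+1}W_\ell z+Y_\ell z)=D_\ell z,\label{EQ:Y1}\\
\|Y_{j-1}\cdots Y_\ell z\|_j\lesssim2^{-\frac98(j-\ell)}\|z\|_\ell .\label{EQ:Y2}
\end{gather}
\end{lemma}
\begin{proof}
We write $z_F$ for the flux of $z$ through the oriented face $F$.

\emph{The case $d=2$.} Here $\|z\|_\ell^2\cong\sum_Fz_F^2$. Let $\phi_F$ be the hat function of $\mesh_{\ell+1}$ at the midpoint $x_F$ of $F$. Let $v_F$ be parallel to the segment joining the two vertices of $\omega_F$ opposite to $F$, and scale it so that $\phi_Fv_F$ has unit flux through $F$. Set $W_\ell z=\sum_Fz_F\phi_Fv_F$. Let $Y_\ell z$ be the unique field on the new edges for which the second identity in \eqref{EQ:Y1} holds. The first identity is then clear.

Suppose that $\omega_F$ is a parallelogram. Let $T\subset\omega_F$ have barycentric coordinates $b_1,b_2,b_3$, with the third vertex $x_3$ opposite to $F$. Then $v_F=c(x_F-x_3)$ with $|c|=1/|T|$. On the children at the first, second, and third vertex and on the middle child, $\phi_F$ equals $2b_2$, $2b_1$, $0$, and $1-2b_3$. So $\Div(\phi_Fv_F)$ takes the values $c,c,0,2c$, with mean $c$. The correction therefore consists of a flux of modulus $\frac14$ through the new edge of $T$ parallel to $F$, and of nothing else.

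The patch of every new edge is a parallelogram. Hence each application of $Y$ after the first divides the sum of the squared fluxes by $8$. This proves \eqref{EQ:Y2}.

\emph{The case $d=3$.} For an interior face $F$ of $\mesh_i$, oriented from $T$ to $T'$, choose $\psi_F\in H_0^{5/4}(\omega_F)^3$ with $\Div\psi_F=|T|^{-1}$ on $T$ and $\Div\psi_F=-|T'|^{-1}$ on $T'$. It exists because $\omega_F$ is star-shaped with respect to a ball, and Bogovski\u\i's operator then maps functions of mean zero in $H^{1/4}$ to $H_0^{5/4}$ \cite{CM}. We choose it once for each shape of patch and rescale. For $z\in X_i$, the field $U_iz=\sum_Fz_F\psi_F$ satisfies $\Phi_iU_iz=z$ and $\Div U_iz=D_iz$.

Fix an integer $b\ge1$. Given $\ell$ and $z\in X_\ell$, let $i=b\lfloor\ell/b\rfloor$ and $u=U_i\Phi_iz$. Define
\[
W_\ell z=\begin{cases}Z_{\ell+1}u&\text{if }\ell+1=i+b,\\0&\text{otherwise,}\end{cases}\qquad
Y_\ell z=\iota(z-\Phi_\ell u)+\Phi_{\ell+1}(u-W_\ell z).
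\]
Here $\iota\colon X_\ell\to X_{\ell+1}$ is the inclusion of the lowest order Raviart--Thomas spaces, which preserves fluxes and divergence. Both identities in \eqref{EQ:Y1} follow directly. The maps are local and bounded, with constants depending on $b$.

If we start with $z\in X_i$, the same $u=U_iz$ occurs in all of the next $b$ steps. Therefore
\[
Y_{i+b-1}\cdots Y_iz=\Phi_{i+b}(u-Z_{i+b}u).
\]
The Scott--Zhang estimate for each $\psi_F$, scaling, and finite overlap bound the norm of this field by $C2^{-5b/4}\|z\|_i$, where $C$ is independent of $b$. We fix $b$ with $C\le2^{b/8}$ and obtain \eqref{EQ:Y2}.
\end{proof}

\subsection{The new injection}
For $\mu\in M_\ell$, let $w=\Theta_\ell\mu$, $z=\Phi_\ell(\mu-\gamma_\ell w)$, and $y=\Psi_\ell(\mu-\gamma_\ell w)$. We define
\begin{equation}\label{EQ:istar}
I^\star_{\ell+1}\mu=\gamma_{\ell+1}(w+W_\ell z)+Y_\ell z+\Lambda_\ell y .
\end{equation}
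This operator is local and satisfies \eqref{EQ:ia1} and \eqref{EQ:ia2}. Let $I_{j,\ell}=I_j^\star\cdots I_{\ell+1}^\star$, and let $I_{\ell,\ell}$ be the identity.

\begin{lemma}\label{LEM:iterates}
For $\mu\in M_\ell$ there are $w_i\in\Vc_i$ and $z_i\in X_i$, $i>\ell$, such that for all $j>\ell$
\begin{gather*}
I_{j,\ell}\mu=\gamma_j\sum_{i=\ell+1}^jw_i+z_j,\qquad D_jI_{j,\ell}\mu=D_\ell\mu,\\
h_j^{-1}(\|w_j\|+\|z_j\|_j)\lesssim2^{-(j-\ell)/8}h_\ell^{-1}\|\mu\|_\ell .
\end{gather*}
\end{lemma}
\begin{proof}
Take $w_{\ell+1}=w+W_\ell z$ and $z_{\ell+1}=Y_\ell z+\Lambda_\ell y$. By \eqref{EQ:theta}, each further injection keeps the conforming part and produces $w_{i+1}=W_iz_i$ and $z_{i+1}=Y_iz_i$. Now use \eqref{EQ:Y1} and \eqref{EQ:Y2}.
\end{proof}

\section{Multigrid method and main results}\label{SEC:main}

A \emph{smoother} is a self-adjoint operator $R_\ell$ on $M_\ell$, $\ell\ge1$, with
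\begin{equation}\label{EQ:R}
\Gamma^{-1}h_\ell^2\|\mu\|_\ell^2\lesssim\langle R_\ell\mu,\mu\rangle_\ell\le\langle A_\ell^{-1}\mu,\mu\rangle_\ell .\tag{R}
\end{equation}
By Lemma~\ref{LEM:split}, this covers the Richardson method, damped point or face-block Jacobi, and symmetric Gauss--Seidel, in any facewise basis derived from a fixed reference basis; see \cite{BP}. We distinguish three overlapping classes.
\begin{itemize}
\item $R_\ell$ is \emph{isotropic} if $\langle R_\ell\mu,\mu\rangle_\ell\lesssim\Gamma^{-1}h_\ell^2\|\mu\|_\ell^2$. An example is the Richardson method $R_\ell=c\,\Gamma^{-1}h_\ell^2$.
\item $R_\ell$ is \emph{flux-adapted} if $\langle R_\ell^{-1}\mu,\mu\rangle_\ell\cong h_\ell^{-2}(\|\mu\|_\ell^2+\dt\|\Phi_\ell\mu\|_\ell^2)$. For $\mu$ supported on one face, the right-hand side is equivalent to $a_\ell(\mu,\mu)$. So face-block Jacobi is flux-adapted. The same holds for \emph{point} Jacobi in a basis of orthogonal polynomials, including the constant, times normal and tangential vectors.
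\item $R_\ell$ is \emph{of Jacobi type} if it does not couple different faces and $\|R_\ell z\|_\ell\lesssim\Gamma^{-1}h_\ell^2\|z\|_\ell$ for $z\in X_\ell$. This holds for Richardson. It holds for face-block Jacobi by the Sherman--Morrison formula. It holds for point Jacobi, because each basis function has either no flux or a diagonal entry of order $\Gamma h_\ell^{-2}$.
\end{itemize}

Let $\varphi$ be a polynomial of degree $m$ with $\varphi(0)=1$. The $m$ smoothing steps have the error operator $S_\ell=\varphi(R_\ell A_\ell)$. The V-cycle is given by $B_0=A_0^{-1}$ and
\begin{equation}\label{EQ:V}
B_\ell=(1-S_\ell^2)A_\ell^{-1}+S_\ell I_\ell B_{\ell-1}I_\ell^\dagger S_\ell^\dagger .
\end{equation}
Its error operator $E_\ell=1-B_\ell A_\ell$ is self-adjoint with respect to $a_\ell$. The contraction number $\delta_\ell=\|E_\ell\|_{a_\ell}$ is therefore its spectral radius. \emph{Standard} smoothing means $\varphi(x)=(1-x)^m$. \emph{Chebyshev} smoothing refers to the polynomials of the fourth kind, as advocated in \cite{Lot}:
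\[
\varphi(\sin^2t)=\frac{\sin(2m+1)t}{(2m+1)\sin t}.
\]

\begin{theorem}\label{TH:upper}
Assume \eqref{EQ:ia1}, \eqref{EQ:ia2}, and \eqref{EQ:R}. Let $n=2m$ for standard and $n=m^2/4$ for Chebyshev smoothing. With $\alpha$ from Lemma~\ref{LEM:reg}, there is $C$ such that for all $\ell$ and $\dt>0$
\[
\delta_\ell\le C\Big(\frac{1+\dt}{n}\Big)^\alpha\qquad\text{if }n\ge C(1+\dt).
\]
\end{theorem}

\begin{theorem}\label{TH:lower}
Assume \eqref{EQ:R} and $|\varphi|\le1$ on $[0,1]$, and let $\bar n=\max\{1,\max_{[0,1]}|\varphi'|\}$. There are $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $R_\ell$ is isotropic, then $\delta_\ell\ge1-C\bar n/(1+\dt)$ for all $\ell\ge1$ and every linear injection.
\item[(b)] Let $d=2$, $I_\ell=I_\ell^1$, and $R_\ell$ be of Jacobi type. If $\dt\ge C\bar n$ and $4^\ell\ge C\bar n$, then
\[
1+\delta_\ell\ge c\,(1-\delta_{\ell-1})\,\dt/\bar n .
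\]
In particular, $\sup_\ell\delta_\ell\ge1-C\bar n/\dt$.
\item[(c)] If in \textup{(b)} the smoothers are also flux-adapted and smoothing is standard, then $\delta_\ell\ge c\,\dt/m-1$.
\end{enumerate}
\end{theorem}

We have $\bar n=m$ for standard smoothing, and $\bar n\le2m^2$ in general by Markov's inequality. Consider the setting of (b), or that of (a) with \eqref{EQ:ia1} and \eqref{EQ:ia2}. Then the least $m$ that gives $\sup_\ell\delta_\ell\le\frac12$ is of exact order $1+\dt$ for standard smoothing. It is of exact order $\sqrt{1+\dt}$ for the best polynomial with $|\varphi|\le1$ on $[0,1]$.

Thus, in two dimensions, neither a better injection for Richardson smoothing nor a better Jacobi smoother for $I^1_\ell$ removes the dependence on $\dt$. Changing both does.

\begin{theorem}\label{TH:robust}
Let $k\ge d-1$ and $I_\ell=I^\star_\ell$, and let the smoothers satisfy \eqref{EQ:R} and be flux-adapted. Set $R_0=A_0^{-1}$. The following holds uniformly in the level $J$ and in $\dt>0$.
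\begin{enumerate}
\item[(a)] The additive preconditioner $B_J^{\mathrm{add}}=\sum_{\ell=0}^JI_{J,\ell}R_\ell I_{J,\ell}^\dagger$ satisfies $B_J^{\mathrm{add}}\cong A_J^{-1}$.
\item[(b)] There are $\omega_0,c>0$ such that for $0<\omega\le\omega_0$ the V-cycle with $\varphi(x)=1-\omega x$ and $B_0=\omega A_0^{-1}$ satisfies $\delta_J\le1-c\,\omega$.
\end{enumerate}
\end{theorem}

With point Jacobi, both methods cost $O(\dim M_J)$ operations per application, independently of $\dt$.

\section{Convergence analysis}\label{SEC:analysis}

\subsection{Proof of Theorem \ref{TH:upper}}
Both polynomials satisfy
\begin{equation}\label{EQ:poly}
\varphi(x)\ge-\tfrac12,\qquad n\,x\,\varphi(x)^2\le1-\varphi(x)^2\qquad\text{on }[0,1].
\end{equation}
For standard smoothing, use $1-\varphi^2=x\sum_{i<2m}(1-x)^i$. For Chebyshev smoothing, write $x=\sin^2t$ with $0\le t\le\pi/2$, and let $N=2m+1$. If $t\ge\pi/N$, then $|\varphi|\le(N\sin\frac\pi N)^{-1}<\frac12$ and $x\varphi^2\le N^{-2}$. If $t\le\pi/N$, then $\varphi=N^{-1}\sum_{|i|\le m}\cos2it\ge0$, and $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$ gives $1-\varphi\ge m^2x/4$.

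Define $P_{\ell-1}$ by $A_{\ell-1}P_{\ell-1}=I_\ell^\dagger A_\ell$. Given $\lambda=\lambda_J\in M_J$, set
\[
\mu_\ell=S_\ell\lambda_\ell,\qquad\lambda_{\ell-1}=P_{\ell-1}\mu_\ell\qquad(\ell=J,\dots,1),\qquad\mu_0=0 .
\]
Let $s_\ell=\|\lambda_\ell\|_{a_\ell}^2-\|\mu_\ell\|_{a_\ell}^2\ge0$ and $d_\ell=\|\mu_\ell\|_{a_\ell}^2-\|\lambda_{\ell-1}\|_{a_{\ell-1}}^2$. The recursion $E_\ell=S_\ell(1-I_\ell P_{\ell-1}+I_\ell E_{\ell-1}P_{\ell-1})S_\ell$ and telescoping yield
\begin{equation}\label{EQ:balance}
a_J(E_J\lambda,\lambda)=\sum_{\ell=1}^Jd_\ell,\qquad\|\lambda\|_{a_J}^2=\sum_{\ell=0}^Js_\ell+\sum_{\ell=1}^Jd_\ell .
\end{equation}
Let $\theta=n/\Gamma\ge1$. By \eqref{EQ:balance}, the theorem follows once we have shown
\begin{equation}\label{EQ:goal}
\sum_{\ell=1}^J|d_\ell|\lesssim\theta^{-\alpha}\sum_{\ell=0}^Js_\ell .
\end{equation}

Put $H_\ell=\theta^{1/2}h_\ell$ and $\rho_\ell=A_\ell\mu_\ell$. Spectral calculus for $R_\ell A_\ell$, \eqref{EQ:poly}, and \eqref{EQ:R} give
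\begin{equation}\label{EQ:smooth}
H_\ell^2\|\rho_\ell\|_\ell^2\lesssim n\langle R_\ell\rho_\ell,\rho_\ell\rangle_\ell\le s_\ell,\qquad\|\lambda_\ell-\mu_\ell\|_{a_\ell}^2\le3s_\ell .
\end{equation}
Both resulting bounds hold trivially for $\ell=0$. Define $g_\ell\in\Vc_\ell$ by $(g_\ell,w)=\langle\rho_\ell,\gamma_\ell w\rangle_\ell$ for all $w\in\Vc_\ell$. Then $g_0=0$ and $\|g_\ell\|\lesssim\|\rho_\ell\|_\ell$. By \eqref{EQ:ia1} and \eqref{EQ:ia2},
\begin{equation}\label{EQ:restr}
\|A_{\ell-1}\lambda_{\ell-1}\|_{\ell-1}\lesssim\|\rho_\ell\|_\ell,\qquad a_{\ell-1}(\lambda_{\ell-1},\gamma_{\ell-1}w)=(g_\ell,w)\quad\forall w\in\Vc_{\ell-1}.
\end{equation}
Thus Lemma~\ref{LEM:approx} applies to $\mu_\ell$ and to $\lambda_{\ell-1}$ with the same load $g_\ell$, and
\begin{equation}\label{EQ:dl}
|d_\ell|\lesssim\theta^{-1}s_\ell+\varepsilon_\ell(g_\ell)^2+\varepsilon_{\ell-1}(g_\ell)^2 .
\end{equation}

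We write $g_\ell=\sum_{j=1}^\ell f_j$ with $f_j=g_j-g_{j-1}$, and claim that
\begin{equation}\label{EQ:fj}
\|f_j\|_*+H_j\|f_j\|\lesssim t_j:=s_j^{1/2}+s_{j-1}^{1/2}.
\end{equation}
The bound for $H_j\|f_j\|$ follows from \eqref{EQ:smooth}. Let $\zeta=\lambda_{j-1}-\mu_{j-1}$. By \eqref{EQ:smooth} and \eqref{EQ:restr}, we have $\|\zeta\|_{a_{j-1}}+H_j\|A_{j-1}\zeta\|_{j-1}\lesssim t_j$. For $v\in H_0^1(\Omega)^d$ and $w=Z_{j-1}v$, equation \eqref{EQ:restr} gives $(f_j,w)=a_{j-1}(\zeta,\gamma_{j-1}w)$. Hence
\[
(f_j,v)=(f_j,v-w)+a_{j-1}(\zeta,\Pi^\partial_{j-1}v)-\langle A_{j-1}\zeta,\Pi^\partial_{j-1}(v-w)\rangle_{j-1}.
\]
The middle term is $\lesssim t_j\|v\|_{\mathcal A}$ by Lemma~\ref{LEM:stress}. The other two are $\lesssim(h_j/H_j)t_j\|\nabla v\|$. This proves \eqref{EQ:fj}.

Now Lemma~\ref{LEM:reg}, applied to $f_j$ with $H=H_j$, shows that
\[
\varepsilon_\ell(g_\ell)+\varepsilon_{\ell-1}(g_\ell)\lesssim\theta^{-\alpha/2}\sum_{j=1}^\ell2^{-\alpha(\ell-j)}t_j .
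\]
Young's convolution inequality and \eqref{EQ:dl} give \eqref{EQ:goal}.\qed

\subsection{Proof of Theorem \ref{TH:lower}}
We drop the index $\ell$ from $A$, $R$, $S$, $D$, $I$, and $h$.

\emph{Part \textup{(a)}.} Each coarse element contains more unknowns on new faces than it has children. Hence $\dim\ker D>\dim M_{\ell-1}$. On $\ker D$ we have $a_\ell(\mu,\mu)\lesssim h^{-2}\|\mu\|_\ell^2\lesssim\Gamma^{-1}\langle R^{-1}\mu,\mu\rangle_\ell$. By the min-max principle, the eigenvectors of $RA$ with eigenvalues at most $C/\Gamma$ span a space of dimension larger than $\dim M_{\ell-1}$. This space contains some $\lambda\ne0$ with $I^\dagger AS\lambda=0$, and
\[
a_\ell(E_\ell\lambda,\lambda)=\|S\lambda\|_{a_\ell}^2\ge(1-2C\bar n/\Gamma)\|\lambda\|_{a_\ell}^2 .
\]

The other parts rest on the fact that $I^1_\ell$ creates a divergence which the smoother removes only slowly.

\begin{lemma}\label{LEM:over}
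Under the assumptions of Theorem~\ref{TH:lower}\textup{(b)}, there is $0\ne\xi\in M_{\ell-1}$ with $\Phi_{\ell-1}\xi=0$ and
\[
\|SI\xi\|_{a_\ell}^2\gtrsim(\dt/\bar n)\,h^{-2}\|\xi\|_{\ell-1}^2 .
\]
\end{lemma}
\begin{proof}
Consider $\mathcal L=\dt\,DRD^\dagger$ on the piecewise constants of $\mesh_\ell$. The field $D^\dagger\chi\in X_\ell$ is a multiple of the jump $[\chi]$ on each interior edge. Since $R$ is of Jacobi type and $\dt\ge1$, $\mathcal L$ is a weighted graph Laplacian:
\begin{equation}\label{EQ:graph}\begin{gathered}
(\mathcal L\chi)_K=\sum_{K'\text{ neighbor of }K}c_{KK'}(\chi_K-\chi_{K'}),\qquad c_{KK'}\cong1,\\
(\mathcal L\chi,\chi)\cong h^2\|D^\dagger\chi\|_\ell^2\cong h^2\sum_F[\chi]_F^2 .
\end{gathered}\end{equation}

\emph{Step 1: an eigenfunction.} Let $0\le j\le\ell$. The Poincar\'e inequality for piecewise constants \cite{Bre03} gives $\|\chi-\Pi_j\chi\|^2\lesssim4^{\ell-j}(\mathcal L\chi,\chi)$. So at most $\#\mesh_j$ eigenvalues of $\mathcal L$ lie below $c_14^{j-\ell}$. For $T\in\mesh_j$, evaluate the distance to the complement of $T$ at the barycenters of $\mesh_\ell$. On the span of these functions the Rayleigh quotient is at most $c_24^{j-\ell}$, so at least $\#\mesh_j$ eigenvalues do not exceed this number. Comparing $j$ and $j+1$, we find an eigenvalue in $[c_14^{j-\ell},c_24^{j+1-\ell}]$ for every $j<\ell$.

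Let $\kappa_0\le\frac12$ be a small constant, to be fixed in Step~2. If $4^\ell\ge C\bar n$, we obtain
\[
\mathcal L\chi=\kappa\chi,\qquad\|\chi\|=1,\qquad1/\bar n\lesssim\kappa\le\kappa_0/\bar n .
\]

\emph{Step 2: differences between corner children.} Let $T\in\mesh_{\ell-1}$, and let $F=[a,b]$ be an edge of $T$ that is not on the boundary. Let $\beta_{F,T}=\chi_{T_a}-\chi_{T_b}$, where $T_a$ is the child of $T$ at $a$. We claim that
\begin{equation}\label{EQ:corner}
\sum_F[\chi]_F^2\lesssim\sum_{F,T}\beta_{F,T}^2+\sum_K(\mathcal L\chi)_K^2 .
\end{equation}
Write $\approx$ for equality up to a bounded linear combination of nearby values of $\beta$ and $\mathcal L\chi$. All corner children of $T$ at endpoints of interior edges of $T$ have $\approx$ the same value, which we call $\chi_T$. Any other corner child has the middle child as its only neighbor, so these two values agree up to $\approx$ by \eqref{EQ:graph}. Then \eqref{EQ:graph} on the middle child shows that all four children have values $\approx\chi_T$.

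For the three edges of $T$, let $y_i=\chi_T-\chi_{T_i}$, where $T_i$ is the neighbor, and let $y_i=0$ for a boundary edge. Equation \eqref{EQ:graph} on the three corner children reads $c_iy_i+c_i'y_{i+1}\approx0$, with indices modulo $3$ and $c_i,c_i'\cong1$. This system has determinant $c_1c_2c_3+c_1'c_2'c_3'\cong1$. Thus $y_i\approx0$, and \eqref{EQ:corner} follows.

By \eqref{EQ:graph}, the left-hand side of \eqref{EQ:corner} is $\cong h^{-2}\kappa$, and its last sum is $\cong h^{-2}\kappa^2$. For small $\kappa_0$, we conclude that $\sum\beta_{F,T}^2\gtrsim h^{-2}\kappa$.

\emph{Step 3: the coarse function.} Let $F=[a,b]=T\cap T'$. First let $\xi$ be the unit tangent from $a$ to $b$ on $F$, and zero elsewhere. If $H_T$ is the height of $T$ over $F$, then $I\xi$ carries the flux $H_T/4$ from $T_a$ through the middle child to $T_b$, and likewise in $T'$. Hence
\[
(\chi,DI\xi)=\tfrac14(H_T\beta_{F,T}+H_{T'}\beta_{F,T'}).
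\]
Next let $\xi$ be the unit normal from $T$ to $T'$ times the linear function with values $1$ at $a$ and $-1$ at $b$. Then $I\xi$ vanishes on new edges, and
\[
(\chi,DI\xi)=\tfrac14|F|(\beta_{F,T}-\beta_{F,T'}).
\]
These two numbers control $h|\beta_{F,T}|+h|\beta_{F,T'}|$. Both functions have norm $\cong h$ and no flux. A linear combination over all $F$ therefore gives $\xi\ne0$ with $\Phi_{\ell-1}\xi=0$ and
\begin{equation}\label{EQ:xi}
(\chi,DI\xi)\gtrsim\kappa^{1/2}h^{-1}\|\xi\|_{\ell-1}.
\end{equation}

\emph{Step 4: smoothing.} By Lemma~\ref{LEM:split}, every $\mu\in M_\ell$ satisfies
\[
(\chi,DRA\mu)=a_\ell(RD^\dagger\chi,\mu)=\tilde a_\ell(RD^\dagger\chi,\mu)+\kappa(\chi,D\mu).
\]
Write $\varphi(x)=\varphi(\kappa)+(x-\kappa)\varpi(x)$. Then
\begin{equation}\label{EQ:dd}
(\chi,DSI\xi)=\varphi(\kappa)(\chi,DI\xi)+\tilde a_\ell(RD^\dagger\chi,\varpi(RA)I\xi),
\end{equation}
and $\varphi(\kappa)\ge\frac12$. From $|\varpi(x)|\le\min\{\bar n,2/|x-\kappa|\}$ we get $x\varpi(x)^2\le8\bar n$ on $[0,1]$. Thus
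\[
\|\varpi(RA)I\xi\|_{a_\ell}^2\le8\bar n\langle R^{-1}I\xi,I\xi\rangle_\ell\lesssim\bar n\,\Gamma h^{-2}\|\xi\|_{\ell-1}^2 .
\]
Moreover, $|RD^\dagger\chi|_{1,\ell}\lesssim\Gamma^{-1}h\|D^\dagger\chi\|_\ell\lesssim\Gamma^{-1}\kappa^{1/2}$. So the last term in \eqref{EQ:dd} is at most $C(\bar n/\Gamma)^{1/2}$ times the right-hand side of \eqref{EQ:xi}. For $\dt\ge C\bar n$ it can be absorbed, and
\[
\|SI\xi\|_{a_\ell}^2\ge\dt\,(\chi,DSI\xi)^2\gtrsim\dt\,\kappa\,h^{-2}\|\xi\|_{\ell-1}^2 .\qedhere
\]
\end{proof}

\emph{Parts \textup{(b)} and \textup{(c)}.} Since $|\varphi|\le1$, both terms in \eqref{EQ:V} are positive semidefinite on all levels. If $B_{\ell-1}$ is definite, then
\[
1+\delta_\ell\ge\lambda_{\max}(B_\ell A_\ell)\ge\frac{\|SI\xi\|_{a_\ell}^2}{\langle B_{\ell-1}^{-1}\xi,\xi\rangle_{\ell-1}}.
\]
For (b) we may assume $\delta_{\ell-1}<1$. Then $B_{\ell-1}\ge(1-\delta_{\ell-1})A_{\ell-1}^{-1}$, and $\|\xi\|_{a_{\ell-1}}^2\lesssim h^{-2}\|\xi\|^2_{\ell-1}$ because $D_{\ell-1}\xi=0$. For (c), the inequality $1-(1-x)^{2m}\ge x$ gives $B_{\ell-1}\ge R_{\ell-1}$, and $\langle R_{\ell-1}^{-1}\xi,\xi\rangle_{\ell-1}\lesssim h^{-2}\|\xi\|^2_{\ell-1}$ because $\Phi_{\ell-1}\xi=0$. In both cases Lemma~\ref{LEM:over} finishes the proof.\qed

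\subsection{Proof of Theorem \ref{TH:robust}}
Write $[v]_\ell^2=\langle R_\ell^{-1}v,v\rangle_\ell$. For all $\ell\ge0$,
\begin{equation}\label{EQ:bnorm}
h_\ell^{-2}\|v\|_\ell^2+\dt\|D_\ell v\|^2\lesssim[v]_\ell^2 ,
\end{equation}
where for $\ell=0$ we use that $|\cdot|_{1,0}$ is a norm. Let $Q_\ell$ be the $L^2$ projection onto $\Vc_\ell$. We need the classical estimates for linear elements, which require no elliptic regularity \cite{BY}: for $w\in\Vc_J$ and arbitrary $w_i\in\Vc_i$,
\begin{gather}
\|\nabla Q_0w\|^2+\sum_{i=1}^Jh_i^{-2}\|(Q_i-Q_{i-1})w\|^2\lesssim\|\nabla w\|^2,\label{EQ:bpx1}\\
\Big\|\nabla\sum_iw_i\Big\|^2\lesssim\sum_ih_i^{-2}\|w_i\|^2 .\label{EQ:bpx2}
\end{gather}

\begin{lemma}\label{LEM:decomp}
Every $\lambda\in M_J$ can be written as $\lambda=\sum_{\ell=0}^JI_{J,\ell}v_\ell$ with $\sum_\ell[v_\ell]_\ell^2\lesssim\|\lambda\|_{a_J}^2$.
\end{lemma}
\begin{proof}
Let $J\ge1$, and take $w\in\Vc_J$ from Lemma~\ref{LEM:avg}. For $\ell<J$ set
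\[
z_\ell=\Phi_\ell(\lambda-Q_\ell w),\qquad e_\ell=\Phi_{\ell+1}(\lambda-Q_\ell w-W_\ell z_\ell)-Y_\ell z_\ell .
\]
By \eqref{EQ:Y1}, we have $\Phi_\ell e_\ell=0$ and $D_{\ell+1}e_\ell=(\Pi_{\ell+1}-\Pi_\ell)D_J\lambda$. Split $e_\ell=\Lambda_\ell y_\ell+e_\ell'$ by Lemma~\ref{LEM:loops}, and define
\[
\lambda_\ell=\gamma_\ell Q_\ell w+z_\ell+y_\ell\quad(\ell<J),\qquad\lambda_J=\lambda .
\]
The functions $v_0=\lambda_0$ and $v_{\ell+1}=\lambda_{\ell+1}-I^\star_{\ell+1}\lambda_\ell$ decompose $\lambda$.

\emph{Terms with the weight $\dt$.} We have $\Phi_\ell\lambda_\ell=\Phi_\ell\lambda$ for all $\ell$. So \eqref{EQ:theta} and \eqref{EQ:istar} give $\Phi_{\ell+1}v_{\ell+1}=e_\ell-\Lambda_\ell y_\ell=e_\ell'$. The circulations have dropped out, and
\[
\|D_0v_0\|^2+\sum_{\ell=1}^Jh_\ell^{-2}\|\Phi_\ell v_\ell\|_\ell^2\lesssim\|\Pi_0D_J\lambda\|^2+\sum_{\ell<J}\|(\Pi_{\ell+1}-\Pi_\ell)D_J\lambda\|^2=\|D_J\lambda\|^2 .
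\]

\emph{The other terms.} Let $w_i=(Q_i-Q_{i-1})w$. Set $\eta_\ell=h_\ell^{1/2}\|\lambda-Q_\ell w\|_{L^2(\Sigma_{\ell+1})}$ for $\ell<J$, and $\eta_J=0$. The norms of $z_\ell$, $e_\ell$, and $y_\ell$ are $\lesssim\eta_\ell$. Hence
\[
\|v_{\ell+1}\|_{\ell+1}\lesssim\|w_{\ell+1}\|+\eta_\ell+\eta_{\ell+1},\qquad|v_0|_{1,0}\lesssim\|\nabla Q_0w\|+h_0^{-1}\eta_0 .
\]
We have $\lambda-Q_\ell w=(\lambda-w)+\sum_{i>\ell}w_i$, and $\Sigma_{\ell+1}\subset\Sigma_i$ for $i>\ell$. Therefore
\[
h_\ell^{-1}\eta_\ell\lesssim2^{-(J-\ell)/2}h_J^{-1}\|\lambda-\gamma_Jw\|_J+\sum_{i>\ell}2^{-(i-\ell)/2}h_i^{-1}\|w_i\| .
\]
Young's inequality, \eqref{EQ:bpx1}, and Lemma~\ref{LEM:avg} give $\sum_\ell h_\ell^{-2}\eta_\ell^2\lesssim|\lambda|_{1,J}^2$. Lemma~\ref{LEM:split} completes the proof.
\end{proof}

\begin{lemma}\label{LEM:cs}
For all $v_\ell\in M_\ell$ and $j>\ell$,
\begin{gather}
|a_j(I_{j,\ell}v_\ell,v_j)|\lesssim2^{-(j-\ell)/8}[v_\ell]_\ell[v_j]_j,\label{EQ:cs}\\
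\Big\|\sum_{\ell=0}^JI_{J,\ell}v_\ell\Big\|_{a_J}^2\lesssim\sum_{\ell=0}^J[v_\ell]_\ell^2 .\label{EQ:sum}
\end{gather}
\end{lemma}
\begin{proof}
Let $\tau$ be a matrix field that is piecewise constant on $\mesh_i$, $i\le j$. Only faces in $\Sigma_i$ contribute to $\lla\mu,\tau\Nu\rra_j$, so
\begin{equation}\label{EQ:cancel}
|\lla\mu,\tau\Nu\rra_j|\lesssim2^{-(j-i)/2}\|\tau\|\,h_j^{-1}\|\mu\|_j\qquad\forall\mu\in M_j .
\end{equation}
With $\tau=(D_\ell v_\ell)\Id$ and $\mu=\Phi_jv_j$, this and \eqref{EQ:bnorm} give
\begin{equation}\label{EQ:csdiv}
\dt\,|(D_\ell v_\ell,D_jv_j)|\lesssim2^{-(j-\ell)/2}[v_\ell]_\ell[v_j]_j .
\end{equation}
Next, represent $I_{j,\ell}v_\ell$ by Lemma~\ref{LEM:iterates}. Lemma~\ref{LEM:split} and \eqref{EQ:cancel} with $\tau=\nabla w_i$ yield
\[
|\tilde a_j(I_{j,\ell}v_\ell,v_j)|\lesssim\sum_{i=\ell+1}^j2^{-(j-i)/2}\,2^{-(i-\ell)/8}[v_\ell]_\ell[v_j]_j ,
\]
where the term $i=j$ also covers $z_j$. Together with \eqref{EQ:csdiv}, this proves \eqref{EQ:cs}.

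For \eqref{EQ:sum}, represent each $I_{J,\ell}v_\ell$ by Lemma~\ref{LEM:iterates} and collect the terms of equal level. The sum becomes $\gamma_J\sum_i\hat w_i+\hat z$, with $\hat w_i\in\Vc_i$ and $\hat z\in M_J$. By Young's inequality,
\[
\sum_ih_i^{-2}\|\hat w_i\|^2+h_J^{-2}\|\hat z\|_J^2\lesssim\sum_\ell[v_\ell]_\ell^2 .
\]
So \eqref{EQ:bpx2} bounds the part $\tilde a_J$ of the energy. The remaining part is $\dt\|\sum_\ell D_\ell v_\ell\|^2$, which is bounded by \eqref{EQ:bnorm} and \eqref{EQ:csdiv}.
\end{proof}

The quantity $\langle(B_J^{\mathrm{add}})^{-1}\lambda,\lambda\rangle_J$ is the minimum of $\sum_\ell[v_\ell]_\ell^2$ over all decompositions of $\lambda$. Hence Lemma~\ref{LEM:decomp} and \eqref{EQ:sum} prove (a).

For (b), let $\omega\le1$ and $r=r_J\in M_J$. Define $r_{\ell-1}=I_\ell^\dagger(r_\ell-\omega A_\ell R_\ell r_\ell)$ and $\hat r_\ell=I_{J,\ell}^\dagger r$. For such sequences write $|\mathbf r|^2=\sum_\ell\langle R_\ell r_\ell,r_\ell\rangle_\ell$. By \eqref{EQ:R}, we have $\omega R_\ell\le(1-S_\ell^2)A_\ell^{-1}\le2\omega R_\ell$. Expanding \eqref{EQ:V} therefore gives
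\[
\omega|\mathbf r|^2\le\langle B_Jr,r\rangle_J\le2\omega|\mathbf r|^2,\qquad\text{while}\qquad\langle B_J^{\mathrm{add}}r,r\rangle_J=|\hat{\mathbf r}|^2 .
\]
For $v\in M_\ell$,
\[
\langle\hat r_\ell-r_\ell,v\rangle_\ell=\omega\sum_{j>\ell}a_j(I_{j,\ell}v,R_jr_j).
\]
By \eqref{EQ:cs} and Young's inequality, $|\hat{\mathbf r}-\mathbf r|\le C\omega|\mathbf r|$. If $C\omega\le\frac12$, it follows that $B_J\cong\omega B_J^{\mathrm{add}}\cong\omega A_J^{-1}$, with constants independent of $\omega$. After decreasing $\omega_0$, the spectrum of $B_JA_J$ lies in $[c\,\omega,1]$.\qed

\section{Comparison with numerical experiments}

We have not run new experiments, but the data of \cite[Table~2]{LWKR} can be compared with the parameter $(1+\dt)/m$ that our analysis singles out. Table~\ref{TAB:data} sorts their iteration counts for $k=1$ on their mesh level $4$ by this parameter. All six counts are within three iterations of $6+15(1+\dt)/m$. This is only an illustration: their test problem has a Neumann side, which our theorems do not cover.

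\begin{table}[ht]
\begin{tabular}{c|cccccc}
\toprule
$(\dt,m)$ & $(2,4)$ & $(4,4)$ & $(2,2)$ & $(8,4)$ & $(4,2)$ & $(8,2)$\\
$(1+\dt)/m$ & 0.75 & 1.25 & 1.5 & 2.25 & 2.5 & 4.5\\
\midrule
iterations & 17 & 24 & 31 & 37 & 45 & 72\\
\bottomrule
\end{tabular}\vspace{1ex}
\caption{Iteration counts reported in \cite{LWKR}, rearranged.}\label{TAB:data}
\end{table}

\section{Conclusions}

The homogeneous V-cycle of \cite{LWKR} converges on all Lipschitz polytopes with a number of smoothing steps proportional to $1+\dt$, or to its square root with Chebyshev smoothing. These orders are exact in the settings of Theorem~\ref{TH:lower}. They are not, however, inherent in point smoothing: for $k\ge d-1$, the injection $I^\star_\ell$ and one damped Jacobi step in a flux-adapted basis give a robust method.

Several questions remain open. Our constants depend on $k$. We have not quantified the damping factor in Theorem~\ref{TH:robust}(b), nor the stencil parameter $b$ for $d=3$. The robust method does not cover $k=1$ for $d=3$, and the lower bound for $I^1_\ell$ is proved only for $d=2$ and smoothers of Jacobi type.

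\end{document}
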